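# A Short Route from Average Margins to Hard Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

The margin complexity of a real matrix equals its average margin complexity under the hardest distribution on the entries. Kallweit and Simon derived this theorem from strong duality for semi-definite programs. We give a short proof that invokes no duality, minimax, or separation theorem: an arrangement of least squared hinge loss has no loss at all, since otherwise its losses would tell us how to improve it. The same argument handles column averages and clipped margins.

## 1 Introduction

A large margin classifier represents instances by points and concepts by hyperplanes. One may judge such an arrangement by its worst instance-concept pair (the "hard margin") or by an average over all pairs. The second criterion looks far more lenient. Even if an adversary supplies the distribution, we may tailor the arrangement to it and sacrifice the pairs of small weight. Nevertheless, a margin that can be reached on average for every distribution can be reached on all pairs at once. This is the first main result, Theorem 1, of Kallweit and Simon (2011), who use it to bound margin complexity in terms of the CSQ-dimension.

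Dual descriptions of the margin go back to Linial et al. (2007), who treated sign-matrices. Linial and Shraibman (2009) showed that margin and discrepancy agree up to a constant factor, and Sherstov (2026, Theorem B.1) gives a dual characterization for partial real matrices. Kallweit and Simon proceed by dualizing two semi-definite programs. The shortest earlier route that we know is the standard one: observe that the achievable matrices of margins form a compact convex set, and quote a minimax or separation theorem. The quoted theorem then performs the exchange of quantifiers, which is the whole difficulty.

In this paper, we perform the exchange directly. The results, in the notation of Section 2, are these:

- In Section 3, we prove the theorem of Kallweit and Simon for all real matrices, using one extremal choice and the expansion of one square. In symbols:
$$\mathrm{mc}(A)=\max_Y\overline{\mathrm{mc}}_Y(A).$$
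- In Section 3.1, we read off almost hardest distributions from a soft-margin problem.
- In Section 3.2, the same lines yield their second duality theorem, $\overline{\mathrm{mc}}_{p,MIN}(A)=\max_q\overline{\mathrm{mc}}_{p,q}(A)$, and versions of both theorems for clipped margins.

The devices behind the proof are classical. Nearest points underlie the minimax proof of von Neumann and Morgenstern (1944). Squared positive parts serve as a potential in Brown and von Neumann (1950) and in the minimax proof of Nikaidô (1959), recently simplified by Calder (2025). Our improvement step is of the kind used by Blackwell (1956) and in von Neumann's algorithm (Dantzig, 1992). Our contribution is to apply these devices to the margins themselves, where the surrounding machinery can be dropped. Section 4 lists what is saved.

## 2 Definitions and Basic Facts

**Matrices:** We write $\langle M,N\rangle=\sum_{i,j}M_{i,j}N_{i,j}$ and $\|M\|^2=\langle M,M\rangle$. The all-ones matrix is $J$. Inequalities between matrices are meant entrywise, and $M_+$ is $M$ with its negative entries replaced by zero. Since $x\le z$ implies $\max\{x,0\}\le|z|$, we have

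$$M\le N\ \Longrightarrow\ \|M_+\|\le\|N\|. \tag{1}$$

A *distribution* is a matrix $Y\ge0$ whose entries have sum 1. The same conventions apply to vectors.

**Arrangements:** Fix $A\in\mathbb R^{m\times n}$. An *arrangement* consists of vectors $u_1,\dots,u_m,v_1,\dots,v_n$ of length at most 1 in a Euclidean space of any finite dimension. Its *margin matrix* $\Gamma$ has the entries $\Gamma_{i,j}=A_{i,j}\langle u_i,v_j\rangle$. The set $\mathcal G$ of all margin matrices has two well-known properties.

- *$\mathcal G$ is compact.* The span of an arrangement embeds isometrically into $\mathbb R^{m+n}$. Hence $\mathcal G$ is a continuous image of a product of $m+n$ closed unit balls of that space.
- *$\mathcal G$ is convex.* Let $(u_i;v_j)$ and $(u'_i;v'_j)$ have margin matrices $\Gamma$ and $\Gamma'$, and let $0\le t\le1$. The concatenated vectors $(\sqrt{1-t}\,u_i,\sqrt t\,u'_i)$ and $(\sqrt{1-t}\,v_j,\sqrt t\,v'_j)$ have length at most 1 and margin matrix $(1-t)\Gamma+t\Gamma'$.

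**Margin Complexity:** The *margin complexity* of $A$ and its *$Y$-average margin complexity*, for a distribution $Y$, are

$$\mathrm{mc}(A)=\Big(\max_{\Gamma\in\mathcal G}\min_{i,j}\Gamma_{i,j}\Big)^{-1}
\qquad\text{and}\qquad
\overline{\mathrm{mc}}_Y(A)=\Big(\max_{\Gamma\in\mathcal G}\langle Y,\Gamma\rangle\Big)^{-1}.$$

The second maximum is the quantity that Kallweit and Simon denote by $\gamma_2^*(Y\circ A)$. It is a Lipschitz function of $Y$ because $\mathcal G$ is bounded, so it attains a minimum over all distributions. Both maxima are non-negative because $0\in\mathcal G$. We put $1/0=\infty$, so that $A$ may have zero entries.

## 3 Margin Maximization and the Squared Hinge Loss

**Theorem 1 (Kallweit and Simon, 2011)** *Every $A\in\mathbb R^{m\times n}$ satisfies $\mathrm{mc}(A)=\max_Y\overline{\mathrm{mc}}_Y(A)$.*

**Proof:** Put
$$\gamma:=\min_Y\max_{\Gamma\in\mathcal G}\langle Y,\Gamma\rangle .$$
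The claim is that the best hard margin equals $\gamma$. It is at most $\gamma$, because a minimum never exceeds an average. So we need some $\Gamma\in\mathcal G$ with $\Gamma\ge\gamma J$.

Choose $\Gamma\in\mathcal G$ so that its matrix of hinge losses
$$W:=(\gamma J-\Gamma)_+$$
has least norm, and suppose that $W\ne0$. Then $W$ is a positive multiple of a distribution. By the definition of $\gamma$, some $\Gamma'\in\mathcal G$ has average at least $\gamma$ under this distribution. In other words,
$$D:=\gamma J-\Gamma'\quad\text{satisfies}\quad\langle W,D\rangle\le0 .$$
For $0\le t\le1$, the matrix $\Gamma_t:=(1-t)\Gamma+t\Gamma'$ lies in $\mathcal G$, and $\gamma J-\Gamma_t\le(1-t)W+tD$. The choice of $\Gamma$ and (1) therefore give

$$\|W\|^2\ \le\ \|(1-t)W+tD\|^2\ \le\ (1-t)^2\|W\|^2+t^2\|D\|^2 . \tag{2}$$

With $a=\|W\|^2>0$, $b=\|D\|^2$, and $t=a/(a+b)$, this reads $a\le ab/(a+b)$, which is false. Hence $W=0$, that is, $\Gamma\ge\gamma J$. ■

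The proof of the main theorem is now complete. The next two subsections record what else the argument gives.

### 3.1 Hard Distributions from Soft Margins

If the target margin is set too high, the hinge losses cannot vanish. They then form a distribution under which the target is out of reach even on average.

**Corollary 2** *Let $\theta>1/\mathrm{mc}(A)$, and let $\Gamma\in\mathcal G$ minimize the norm of $W=(\theta J-\Gamma)_+$. Then $W\neq0$, and the distribution $Y=W/\langle W,J\rangle$ satisfies $\overline{\mathrm{mc}}_Y(A)>1/\theta$.*

**Proof:** No arrangement has hard margin at least $\theta$, so $W\ne0$. If some $\Gamma'\in\mathcal G$ had $\langle Y,\Gamma'\rangle\ge\theta$, then $D=\theta J-\Gamma'$ would satisfy $\langle W,D\rangle\le0$. This leads to (2) and to the same contradiction as before. ■

### 3.2 Column Averages and Clipped Margins

The proof of Theorem 1 only needs the margins of a mixture to be at least the mixture of the margins. We may therefore replace the entries of $\Gamma$ by concave functions of $\Gamma$. The resulting statement is a special case of the minimax theorem of Fan (1953).

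**Theorem 3** *Let $f=(f_1,\dots,f_N)$ consist of continuous concave functions on $\mathcal G$. With $y$ ranging over the distributions in $\mathbb R^N$,*
$$\max_{\Gamma\in\mathcal G}\min_k f_k(\Gamma)=\min_y\max_{\Gamma\in\mathcal G}\langle y,f(\Gamma)\rangle .$$

**Proof:** The extrema exist as in Section 2. Let $\gamma$ be the right-hand side. The left-hand side is again at most $\gamma$. Choose $\Gamma$ so that $w=(\gamma\vec1-f(\Gamma))_+$ has least norm. If $w\ne0$, the definition of $\gamma$ provides $\Gamma'$ such that $d=\gamma\vec1-f(\Gamma')$ satisfies $\langle w,d\rangle\le0$. By concavity,
$$\gamma\vec1-f\big((1-t)\Gamma+t\Gamma'\big)\le(1-t)w+td\qquad(0\le t\le1).$$
Thus (2) holds with $w,d$ in place of $W,D$, which is impossible. Hence $f(\Gamma)\ge\gamma\vec1$. ■

Three choices of $f$ are of interest.

(a) Fix a distribution $p$ on the rows, and take $f_j(\Gamma)=\sum_ip_i\Gamma_{i,j}$. By definition, $\overline{\mathrm{mc}}_{p,MIN}(A)$ is the reciprocal of $\max_\Gamma\min_jf_j(\Gamma)$, and $\overline{\mathrm{mc}}_{p,q}(A)=\overline{\mathrm{mc}}_{pq^\top}(A)$. We obtain Theorem 3 of Kallweit and Simon:
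$$\overline{\mathrm{mc}}_{p,MIN}(A)=\max_q\overline{\mathrm{mc}}_{p,q}(A).$$

(b) Let the $f_k$ be the entries of $\Gamma$ in a prescribed non-empty set of positions. This gives Theorem 1 for partial matrices.

(c) Fix $c>0$, and take $f_{i,j}(\Gamma)=\min\{\Gamma_{i,j},c\}$ or $f_j(\Gamma)=\sum_ip_i\min\{\Gamma_{i,j},c\}$. It follows that both duality theorems remain true for the clipped margins that Kallweit and Simon propose among their open problems.

## 4 Comparison with the Duality Proofs

We compare complete arguments, so the proof of a quoted duality theorem counts as part of the work.

**Semi-definite Programming:** Kallweit and Simon encode arrangements by Gram matrices, bring two programs into standard form, and compute both duals. They check Slater's condition for each, once by Geršgorin's theorem, and then quote strong duality. Their second theorem needs a third program. None of these steps occurs above.

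**Minimax Theorems:** This route uses the two facts about $\mathcal G$ from Section 2 and, in addition, a proof of a minimax theorem. The short induction of Loomis (1946), reproduced by von Stengel (2023), treats finite games, so one must add an approximation of $\mathcal G$ by finite sets. Calder's version of Nikaidô's proof handles convex bodies. It minimizes a double integral of squared positive parts over pairs of strategies, differentiates, and integrates again to exploit skew-symmetry. Our potential is a finite sum that depends on the arrangement alone, and it is never differentiated.

**Separation:** This route is the closest relative of ours. Assuming that $\mathcal G$ misses the orthant $\{Z:Z\ge\gamma J\}$, one finds a nearest pair of points, proves that their difference defines a separating hyperplane, and shows that its normal is non-negative. In our proof, the distance to the orthant has the explicit form $\|W\|$, and $W$ is non-negative by definition. No hyperplane needs to be established, because a comparison with the single matrix $\Gamma'$ already gives the contradiction.

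**Conclusions:** A reader who takes the minimax theorem for granted can of course replace the proof in Section 3 by a citation. Without that theorem, the full cost of the equality between hard and worst-case average margins is the compactness of $\mathcal G$, the concatenation of two arrangements, and inequality (2).

**Open Problems:** Section 3.2 answers the question of Kallweit and Simon about clipped margins only for their two duality theorems. We have not examined how their bounds involving the SQ-dimension and the Forster bound change under clipping.
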